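\documentclass[pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\newcommand{\Res}{\mathop{\rm Res}\nolimits}
\newcommand{\Pf}{\mathop{\rm Pf}\nolimits}
\newcommand{\ep}{\varepsilon}
\newcommand{\bt}{{\bm t}}
\begin{document}

\title{Integrability of zero-dimensional replica field theories at $\beta=1$ and $\beta=4$\\ for complex replica numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vidal and Kanzieper found that the fermionic and bosonic replica partition functions of the orthogonal symmetry class obey one Pfaff--KP recursion in the integer replica number $n$. To take the replica limit, they assumed that the recursion persists at noninteger $n$. We prove this for the actual averages of powers of two characteristic polynomials, taken over circular ensembles of even size. For both $\beta=1$ and $\beta=4$, and for two independent complex replica numbers, the microscopic limit of the average exists and is entire in these numbers. It extends to a formal series in the KP times that solves the full Pfaff--KP hierarchy and a set of Virasoro constraints. At $\beta=1$ and equal integer replica numbers it reduces to the known $\sigma$ model integrals. The replica limit thereby becomes a Taylor expansion.
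\end{abstract}
\maketitle

{\it Introduction.}---Replica field theories replace the logarithm of a random determinant by its $n$th power. The calculation is done at integer $n$, where the power has a field-integral representation, but the observable is read off at $n\to0$. Values at the integers do not determine an analytic function, and the passage to $n=0$ has long been debated even in zero dimensions, that is, in random matrix theory \cite{VZ,KM,Z}.

For $\beta=2$, integrability changed the situation. Exact correlation functions were obtained from Painlev\'e equations in which $n$ is a parameter \cite{K02,OK}, and from a Toda lattice joining the fermionic ($n>0$) and bosonic ($n<0$) theories \cite{SV}. On the rigorous side, Claeys, Its and Krasovsky \cite{CIK} expressed the corresponding Toeplitz determinant with noninteger exponents through Painlev\'e V.

For $\beta=1$, the integrable structure was found by Vidal and Kanzieper \cite{VK}. Let $\omega$ be the energy difference in units of the mean level spacing, let $s=-i\pi\omega/2$, and let $\Delta$ denote the Vandermonde determinant. Starting from the Gaussian orthogonal ensemble, they obtained $\hat z_0=1$ and, for $n=1,2,\dots$ and ${\rm Re}\,s>0$,
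\begin{align}
\hat z_n&=\frac{1}{n!\prod_{j=1}^n\Gamma^2(2j)}\int_{[-1,1]^n}\Delta(\lambda)^4\prod_k(1-\lambda_k^2)\,e^{2s\lambda_k}\,d\lambda_k,\label{ferm}\\
\hat z_{-n}&=\frac{\pi^n}{2^{2n^2}(2n)!\prod_{j=1}^{2n}\Gamma^2(j/2)}\int_{[1,\infty)^{2n}}|\Delta(\lambda)|\prod_k\frac{e^{-s\lambda_k}\,d\lambda_k}{\sqrt{\lambda_k^2-1}}.\label{bos}
\end{align}
(We have simplified the first prefactor by the duplication formula.) Their main result is that $Y_n=\partial_s\log\hat z_n$ satisfies, for integer $n$,
\begin{equation}\label{VKeq}
\Big(Y_n'+Y_n^2-\frac{2n}{s}Y_n\Big)'=16n^2(2n+1)\,s\,\frac{\hat z_{n-1}\hat z_{n+1}}{\hat z_n^2}\big[4n+s(Y_{n+1}-Y_{n-1})\big].
\end{equation}
They then assumed Eq.~(\ref{VKeq}) for real $n$, expanded it at $n=0$, and recovered the exact two-point function.

Much is known about noninteger moments at $\beta\ne2$. There are a Jack polynomial series for the circular ensembles \cite{FoK}, exact results for half-integer powers \cite{FyK,FN}, asymptotic relations between the three Dyson classes \cite{Kiv}, and recent Fisher--Hartwig and microscopic asymptotics for all $\beta$ \cite{AN,CMNN}. To our knowledge, none of these works establishes Eq.~(\ref{VKeq}) at general $n$, or constructs the hierarchy behind it there.

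In this paper we do both. We also allow the two determinants to carry independent complex powers, and we treat $\beta=4$ together with $\beta=1$. The key observation is that, at finite matrix size $N$, the sum $N+2n$ can be held fixed. A step in the complex number $n$ is then a step in the integer $N$, along an ordinary Pfaff lattice. It remains to prove that this lattice has a limit as $N\to\infty$. We define the noninteger moments through the circular ensembles throughout.

\medskip
{\it Two-point correlation function from complex replicas.}---Let $N$ be even. Let $\mathcal U$ be an $N\times N$ unitary matrix from the circular orthogonal ensemble ($\ep=1$) or the circular symplectic ensemble ($\ep=-1$). In the second case it has $N/2$ doubly degenerate eigenvalues. For $a,b\in\mathbb C$ and $|u|<1$, put
\begin{equation}\label{Zdef}
Z_N(a,b;u)=\mathbb E\,\big[{\det}^a(1-\sqrt u\,\mathcal U)\,{\det}^b(1-\sqrt u\,\mathcal U^{-1})\big],
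\end{equation}
with principal powers taken eigenvalue by eigenvalue. We show below that $Z_N$ continues analytically to $u\in\mathbb C\setminus[1,\infty)$. Real energies correspond to $|u|=1$, $u\ne1$. There the continuation equals the average itself whenever ${\rm Re}\,a,{\rm Re}\,b>-1/2$, by dominated convergence.

We use the notation
\[
m=a+b,\qquad d=b-a,\qquad \varrho_{a,b}=4ab(2a+\ep)(2b+\ep),\qquad \mathbb D=\mathbb C\setminus(-\infty,0].
\]
For times $\bt=(t_1,t_2,\dots)$, write $V(\bt;\lambda)=\sum_{j\ge1}t_j\lambda^j$ and $[\lambda^{-1}]=(\lambda^{-1},\lambda^{-2}/2,\dots)$. Put $\partial_j=\partial/\partial t_j$ for $j\geq 1$, and let $\partial_0$ be multiplication by $2a$. The symbol $\Res$ extracts the coefficient of $\lambda^{-1}$ in an expansion at infinity. Finally,
\[
\mathcal L_q=s\,\partial_{q+1}+\sum_{j\ge1}jt_j\partial_{q+j}+\frac12\sum_{j=0}^q\partial_j\partial_{q-j}.
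\]

\medskip\noindent
{\bf Theorem.} {\it Let $\ep=\pm1$ and $a,b\in\mathbb C$.

{\rm(a)} As $N\to\infty$ through even integers, the limit
\begin{equation}\label{zdef}
\hat z_{a,b}(s)=2^{m/2}e^{ms}\lim_{N\to\infty}(N/2)^{-2ab}Z_N(a,b;e^{-4s/N})
\end{equation}
exists locally uniformly in $(a,b,s)\in\mathbb C^2\times\mathbb D$. As $s\to+\infty$, $\hat z_{a,b}(s)\sim2^{m/2}e^{ms}(2s)^{-2ab}$.

{\rm(b)} There is a unique formal power series $\tau_{a,b}(s;\bt)$, with coefficients holomorphic in $s\in\mathbb D$, such that $\tau_{a,b}(s;{\bm0})=e^{-ds}\hat z_{a,b}(s)$, $\partial_1\tau_{a,b}=\partial_s\tau_{a,b}$, and, for all $q\ge-1$,
\begin{equation}\label{Vir}
\Big[\mathcal L_{q+2}-\mathcal L_q-\frac\ep2(q+1)(\partial_{q+2}-\partial_q)+d\,(\partial_{q+2}+\partial_{q+1})\Big]\tau_{a,b}=0 .
\end{equation}
These series solve the Pfaff--KP hierarchy. Namely, put $\tau_k=\tau_{a+k,b+k}$, $\varrho_k=\varrho_{a+k,b+k}$ and
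\begin{equation}\label{Bdef}
\mathcal B_{k,l}(\bt,\bt')=\Res\ \lambda^{2k-2l-2}e^{V(\bt-\bt';\lambda)}\,\tau_k(\bt-[\lambda^{-1}])\,\tau_{l+1}(\bt'+[\lambda^{-1}]).
\end{equation}
Then, for all integers $k\ge l$,
\begin{equation}\label{hier}
\mathcal B_{k,l}(\bt,\bt')+\varrho_{l+1}\cdots\varrho_k\,\mathcal B_{l,k}(\bt',\bt)=0 .
\end{equation}

{\rm(c)} Let $\hat z=\hat z_{a,b}$ and $\hat z_\pm=\hat z_{a\pm1,b\pm1}$ have logarithmic derivatives $Y$ and $Y_\pm$. As meromorphic functions on $\mathbb D$,
\begin{equation}\label{main}
(m+\ep)\Big(Y'+Y^2+\ep\,\frac{d^2-mY}{s}\Big)'-2d^2Y'
=4\varrho_{a,b}\,s\,\frac{\hat z_+\hat z_-}{\hat z^2}\big[2m+s(Y_+-Y_-)\big].
\end{equation}

{\rm(d)} For $\ep=1$ and $n\in\mathbb Z$, $\hat z_{n,n}$ is the function $\hat z_n$ of Eqs.~(\ref{ferm}) and (\ref{bos}).}

\medskip
Take $\ep=1$ and $a=b=n$ in Eq.~(\ref{main}), and cancel the factor $2n+1$. The result is Eq.~(\ref{VKeq}) for $\hat z_{n,n}$ at every complex $n$, with $n=-1/2$ included by continuity. This is the statement assumed in Ref.~\cite{VK}. In the same case, Eq.~(\ref{Vir}) is the constraint of Ref.~\cite{VK}, apart from a term $(q+1)\partial_q$ missing in the arXiv version of that paper. Integration by parts in the deformed integral for $n=1$ confirms that the term is needed.

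The replica limit now requires no assumption. For ${\rm Re}\,s>0$, the connected two-point Green function is
\[
\mathcal G(s)=\lim_{N\to\infty}\frac{16}{N^2}\sum_{k\ge1}\mathbb E\,|{\rm Tr}\,\mathcal U^k|^2\,e^{-4sk/N}
=\partial_s^2\,\partial_a\partial_b\log\hat z_{a,b}(s)\Big|_{a=b=0}.
\]
Part (a) justifies exchanging the derivatives with the limit. Since $Z_N=1$ when $ab=0$, we have $\log\hat z_{n,n}=n(\log2+2s)+n^2f_2(s)+O(n^3)$ with $f_2''=\mathcal G$. The coefficient of $n^2$ in Eq.~(\ref{main}) gives
\begin{equation}\label{fact}
\ep\,\mathcal G'(s)=-\frac4{s^2}+16s^2\big(\hat z_{1,1}'\,\hat z_{-1,-1}-\hat z_{1,1}\,\hat z_{-1,-1}'\big).
\end{equation}
For $\ep=1$, by part (d), this is the fermion--boson factorization from which Ref.~\cite{VK} obtains Dyson's density--density correlation function. For $\ep=-1$ it is the symplectic counterpart.

\medskip
{\it Thermodynamic limit.}---We prove part (a) in three steps, by comparison with $\beta=2$. The finite-rank mechanism in the first step goes back to Tracy and Widom \cite{TW,W}. Linear equations with Painlev\'e III coefficients occur in a related setting in Ref.~\cite{BS}.

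{\it (i)}---We begin with a linear system at finite $N\ge4$. Let $D_M(A,B)$ be the $M\times M$ Toeplitz determinant with symbol $(1-uz)^A(1-1/z)^B$, expanded on the annulus $1<|z|<1/|u|$. Put $T_M(A,B)=(1-u)^{AB}D_M(A,B)$ and
\begin{gather*}
\theta=u\,\partial_u,\qquad \zeta=\frac u{u-1},\qquad c=\frac{1+\ep N}2,\qquad R_\pm=\frac{T_{N\mp1}(2a\pm1,2b\pm1)}{T_N(2a,2b)},\\
X_0=\frac{(1-u)^{2ab}Z_N(a,b;u)}{\sqrt{T_N(2a,2b)}},\qquad
X_1=\frac{(1-u)^{2(a-\ep)(b-\ep)}Z_{N+2\ep}(a-\ep,b-\ep;u)}{\sqrt{T_N(2a,2b)}}.
\end{gather*}
The functions $R_\pm$, $X_0$ and $X_1$ all equal $1$ at $u=0$. We claim that
\begin{equation}\label{lin}
\theta X_0=-\frac{ab}{c}\,\frac{u}{(1-u)^2}\,R_\ep X_1,\qquad
\theta X_1=c\,R_{-\ep}X_0-\big[c+(\ep m-1)\zeta\big]X_1 .
\end{equation}

Consider functions of the form $z^{1/2}$ times a holomorphic function on the annulus. Let $(\phi,\psi)$ be the constant Laurent coefficient of $\phi\psi$. The operator $\Lambda=z\partial_z$ is skew and invertible on this space. On a circle, $\Lambda^{-1}$ has a kernel proportional to the sign of the difference of angles. Define the skew form $\Omega(\phi,\psi)=(\Lambda^{-\ep}\phi,\psi)$.

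Let $f=(1-uz)^a(1-1/z)^b$, and let $H=H_N(a,b)$ be spanned by the $fz^k$ with $k$ half-integer and $|k|\le(N-1)/2$. After rescaling $z$ by $\sqrt u$, de Bruijn's formulas \cite{dB} give the first of the relations
\begin{equation}\label{deB}
Z_N\doteq\Pf\big[\Omega(fz^j,fz^k)\big],\qquad D_N(2a,2b)\doteq\det\big[(fz^j,fz^k)\big],
\end{equation}
and the second is immediate. Here $\doteq$ means equality up to a nonzero factor independent of $u$. We may replace the annulus by the complement of the slits $[0,1]$ and $u^{-1}[1,\infty)$. This continues $Z_N$ and $D_M$ to $u\in\mathbb C\setminus[1,\infty)$. It therefore suffices to prove Eq.~(\ref{lin}) for small $u>0$, where the pairing is nondegenerate on $H$.

Put $z_1=1/u$, $z_2=1$ and $\ell_j(\phi)=(\phi/f)(z_j)$. In $H^+=H_{N+2}(a-1,b-1)$, the subspace $H$ is cut out by the vanishing of the residues of $(\phi/f)\,dz/z$ at $z_1$ and $z_2$. Let $v_j\in H^+$ be orthogonal to $H$, with residue $\delta_{jk}$ at $z_k$. Let $\kappa\in H$ satisfy $(\kappa,\cdot)=\ell_1$ on $H$, and put
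\[
G=(v_1,v_2),\qquad K=\ell_2(\kappa).
\]
With $\tilde\theta=\Lambda-\theta$ we have $\theta\log f=-auz/(1-uz)$ and $\tilde\theta\log f=b/(z-1)$. For a smooth family $\phi\in H$, the functions $\theta\phi$, $\tilde\theta\phi$, $\theta v_2$ and $\tilde\theta v_1$ all lie in $H^+$. Comparing residues gives
\begin{equation}\label{cong}
\begin{aligned}
\theta\phi&\equiv a\,\ell_1(\phi)\,v_1\pmod H,&\qquad \tilde\theta\phi&\equiv b\,\ell_2(\phi)\,v_2\pmod H,\\
\theta v_2&\equiv a\zeta v_2\pmod{H,v_1},& \tilde\theta v_1&\equiv-b\zeta v_1\pmod{H,v_2}.
\end{aligned}
\end{equation}
In particular, $\Lambda\phi\equiv a\ell_1(\phi)v_1+b\ell_2(\phi)v_2$ modulo $H$.

By solving a linear differential equation, choose a basis of $H$ with $\theta\phi_i=a\ell_1(\phi_i)v_1$ exactly. Its Gram matrix is constant. Hence $\hat\varpi=\phi_1\wedge\dots\wedge\phi_N\doteq\varpi/\sqrt{D_N(2a,2b)}$, where $\varpi$ is the wedge product of the $fz^k$.

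Suppose that $\ep=1$. Let $\mathcal P$ be the linear functional that sends a wedge product to the Pfaffian of $\Omega$ on its factors. Expansion along a row reads $\mathcal P(\Lambda\phi\wedge\xi)=\mathcal P(\iota_\phi\xi)$, where $\iota_\phi$ is contraction with $(\phi,\cdot)$. Put $p_0=\mathcal P(\hat\varpi)$ and $p_1=\mathcal P(v_1\wedge v_2\wedge\hat\varpi)$. Since $\theta\hat\varpi=a\,v_1\wedge\iota_\kappa\hat\varpi=-a\,\iota_\kappa(v_1\wedge\hat\varpi)$, Eq.~(\ref{cong}) gives
\begin{equation}\label{sysO}
\begin{aligned}
\theta p_0&=-a\,\mathcal P(\Lambda\kappa\wedge v_1\wedge\hat\varpi)=abK\,p_1,\\
\theta p_1&=m\zeta\,p_1+\mathcal P(\Lambda v_1\wedge v_2\wedge\hat\varpi)=m\zeta\,p_1+G\,p_0 .
\end{aligned}
\end{equation}

Suppose that $\ep=-1$. Regard $\Omega$, $\ell_1$ and $\ell_2$ as exterior forms on $H$, written in the basis $\phi_i$. Directly from the definitions,
\[
\theta[\ell_2(\phi)]=\ell_2(\theta\phi)-a\zeta\ell_2(\phi),\qquad
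\theta[\ell_1(\phi)]=-\ell_1(\tilde\theta\phi)-b\zeta\ell_1(\phi).
\]
Moreover, $\tilde\theta\phi_i$ is $b\ell_2(\phi_i)v_2$ plus the orthogonal projection of $\Lambda\phi_i$ onto $H$. Therefore
\[
\theta\Omega=-abG\,\ell_1\wedge\ell_2,\qquad
\theta\ell_2\equiv-a\zeta\ell_2\pmod{\ell_1},\qquad
\theta\ell_1\equiv\Omega(\kappa,\cdot)-b\zeta\ell_1\pmod{\ell_2}.
\]
Let $p_0$ and $p_1$ be the top-degree coefficients of $e^\Omega$ and $\ell_1\wedge\ell_2\wedge e^\Omega$. The form $Ke^\Omega+\Omega(\kappa,\cdot)\wedge\ell_2\wedge e^\Omega$ is the contraction of $\ell_2\wedge e^\Omega$ with $\kappa$, so it has no top-degree part. It follows that
\begin{equation}\label{sysS}
\theta p_0=-abG\,p_1,\qquad \theta p_1=-m\zeta\,p_1-K\,p_0 .
\end{equation}

We now identify $p_0$, $p_1$, $G$ and $K$. Let $\iota_j$ be contraction with $\ell_j$. Let $\varpi^+$ and $\varpi^-$ be the monomial wedge products of $H^+$ and of $H_{N-2}(a+1,b+1)=\ker\ell_1\cap\ker\ell_2$. Completing bases triangularly, we find
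\[
v_1\wedge v_2\wedge\varpi=\pm u^{(1+N)/2}(1-u)\,\varpi^+,\qquad
\iota_2\iota_1\varpi=\pm u^{(1-N)/2}(1-u)\,\varpi^- .
\]
Likewise $v_1\wedge\varpi$, $v_2\wedge\varpi$, $\iota_1\varpi$ and $\iota_2\varpi$ are monomial wedge products built on $f/(1-uz)$, $f/(1-1/z)$, $(1-uz)f$ and $(1-1/z)f$. Their respective prefactors are $\pm u^{(1+N)/2}$, $\pm1$, $\pm u^{(1-N)/2}$ and $\pm1$. In terms of Gram pairings, $G=(v_1\wedge\varpi,v_2\wedge\varpi)/(\varpi,\varpi)$ and $K=(\iota_1\varpi,\iota_2\varpi)/(\varpi,\varpi)$. These pairings are Toeplitz determinants. With Eq.~(\ref{deB}) we obtain
\begin{gather*}
p_0\doteq X_0,\qquad p_1\doteq u^c(1-u)^{2\ep m-1}X_1,\\
G\doteq u^{(1+N)/2}(1-u)^{2m-1}R_-,\qquad K\doteq u^{(1-N)/2}(1-u)^{-2m-1}R_+ .
\end{gather*}
Substitution into Eqs.~(\ref{sysO}) and (\ref{sysS}) gives Eq.~(\ref{lin}), up to the two constants that multiply $R_\ep$ and $R_{-\ep}$. Setting $u=0$ shows that the second is $c$. The first is $\partial_uX_0$ at $u=0$. This equals $-ab/c$, because $T_N=1+O(u^2)$ and $Z_N=1+2abNu/(N+\ep)+O(u^2)$, as the series (\ref{jack}) below shows. Equation~(\ref{lin}) is proved.

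{\it (ii)}---Next we take the limit of the coefficients. Set $x=4s$ and $u=e^{-x/N}$. All estimates are uniform for exponents in compact sets and $N$ large.

The Borodin--Okounkov--Geronimo--Case formula \cite{BO}, applied to our symbol, states that $T_M(A,B)=\det(1-\mathcal K)$ on $\ell^2\{M+1,M+2,\dots\}$. Here $\mathcal K_{ij}=\sum_{l\ge0}g_{i+l}\,(1/g)_{-j-l}$, $g=(1-1/z)^B(1-uz)^{-A}$, and subscripts denote Laurent coefficients. Write these coefficients as contour integrals, sum the geometric series in the Fredholm expansion, and put $z=e^{y/N}$. The result is
\begin{equation}\label{fred}
T_M=\sum_{k\ge0}\frac{(-1)^k}{(k!)^2}\int_{\mathcal C^k}\int_{\mathcal C'^k}
\det\Big[\frac1{2N\sinh\big((y_i-y_j')/2N\big)}\Big]^2\prod_{i=1}^k\frac{g_N(y_i)}{g_N(y_i')}\frac{dy_i\,dy_i'}{(2\pi i)^2},
\end{equation}
where $g_N(y)=e_N(y)^Be_N(x-y)^{-A}e^{-My/N}$ and $e_N(y)=N(1-e^{-y/N})$.

For $M\in\{N,N\pm1\}$ large, deform $\mathcal C$ into a narrow loop around $x+[0,\infty)$ and $\mathcal C'$ into one around $(-\infty,0]$. The two rays are a positive distance apart for every $x\in\mathbb D$, so Eq.~(\ref{fred}) also gives the analytic continuation to compact subsets of $\mathbb D$.

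On the loops, the entries of the determinant are bounded. At each argument $y$ that occurs, $C^{-1}\le|e_N(y)|\le|y|e^{|y|/N}$. Hadamard's inequality and dominated convergence now show that $T_M$ converges locally uniformly in $(A,B,x)\in\mathbb C^2\times\mathbb D$. For real $x\ge1$ the loops can have fixed width, and the same bounds give
\begin{equation}\label{small}
|T_M-1|\le C(1+x)^Ce^{(C-M)x/N}\le C'e^{-3x/4}.
\end{equation}

{\it (iii)}---Finally we take the limit of the solution. Write Eq.~(\ref{lin}) as $\partial_xX=\mathcal A_NX$ with $X=(X_0,X_1)$. Let $\mathcal A_N^0$ be the matrix obtained by setting $R_\pm=1$. The latter system is solved by the Gauss functions
\[
X^0=\big({}_2F_1(-\ep a,-\ep b;c;\zeta),\ {}_2F_1(1-\ep a,1-\ep b;c+1;\zeta)\big).
\]
Since $c$ is a half-integer, the recursion for Taylor coefficients in $u$ is nonsingular for both systems. Equation~(\ref{small}) thus implies $X-X^0=O(u^{3N/4})=O(e^{-3x/4})$ at each fixed $N$.

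For $\alpha-\alpha'\notin\mathbb Z$, the classical connection formula reads
\[
{}_2F_1(\alpha,\alpha';c;\zeta)=\frac{\Gamma(c)\Gamma(\alpha'-\alpha)}{\Gamma(\alpha')\Gamma(c-\alpha)}(-\zeta)^{-\alpha}\,{}_2F_1(\alpha,\alpha-c+1;\alpha-\alpha'+1;1/\zeta)+(\alpha\leftrightarrow\alpha').
\]
As $N\to\infty$ with $x>0$ fixed, this tends to
\[
\sigma_\alpha\frac{\Gamma(\alpha'-\alpha)}{\Gamma(\alpha')}\Big(\frac x2\Big)^\alpha{}_1F_1(\alpha;\alpha-\alpha'+1;\ep x/2)+(\alpha\leftrightarrow\alpha').
\]
Here $\sigma_\alpha=1$ for $\ep=1$, while for $\ep=-1$ the reflection formula gives $\sigma_\alpha=\cos\pi\alpha$. The limit tends to $1$ as $x\to+\infty$. For $\ep=1$ this is because it is Tricomi's function $(x/2)^\alpha U(\alpha,1+\alpha-\alpha',x/2)$, and for $\ep=-1$ it follows from the asymptotics of ${}_1F_1$. The maximum principle in $\alpha$ removes the restriction on $\alpha-\alpha'$. Hence $X^0$ converges.

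For $x\ge x_0$, with $x_0$ and $N$ large, both $\mathcal A_N$ and $\mathcal A_N^0$ are as close as we wish to a constant matrix with eigenvalues $0$ and $\ep/2$. By Gronwall's inequality, their propagators grow at exponential rate at most $\max(0,\ep/2)+1/20$ forwards and $\max(0,-\ep/2)+1/20$ backwards. Let $\Phi_N$ be the propagator of $\mathcal A_N$. Variation of constants gives
\begin{equation}\label{duh}
X(x)=X^0(x)-\int_x^\infty\Phi_N(x,x')\,(\mathcal A_N-\mathcal A_N^0)(x')\,X^0(x')\,dx' .
\end{equation}
There is no boundary term because $3/4>1/2+1/20$. The integrand is $O(e^{-3x'/20})$ uniformly in $N$, and it converges pointwise. So $X(x)$ converges for $x\ge x_0$, and the limit of $X_0$ tends to $1$ as $x\to+\infty$.

Now fix any point of $\mathbb D$. By Eq.~(\ref{small}), the limit of $T_N(2a,2b)$ has isolated zeros. Choose a small circle around the point, and a path in $\mathbb D$ from $x_0$ to the circle, both avoiding these zeros. Along them $\mathcal A_N$ converges uniformly, and the same holds for nearby $(a,b)$. Hence $X$ converges uniformly there, and so does the holomorphic function $X_0\sqrt{T_N}=(1-u)^{2ab}Z_N$. Cauchy's formula gives convergence inside the circle. Since $N(1-u)/2\to2s$, part (a) follows.

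\medskip
{\it Pfaff--KP hierarchy at complex replica numbers.}---Parts (b)--(d) take four more steps.

{\it (i)}---We first construct the lattice at finite $N$. The average (\ref{Zdef}) is a Jack hypergeometric function with equal arguments; see Eqs.~(2.10) and (3.1) of Ref.~\cite{FoK}. For Jack parameters $2$ and $1/2$ its series is, for $|u|<1$,
\begin{equation}\label{jack}
Z_N(a,b;u)=\sum_\mu\frac{u^{|\mu|/2}}{\mathcal H(\mu)}\prod_{\rm dominoes}\frac{(\gamma-2a)(\gamma-2b)(\gamma+N)}{\gamma+N+\ep}.
\end{equation}
The sum runs over Young diagrams with at most $N$ rows, and $\mathcal H(\mu)$ is the product of hook lengths. For $\ep=1$ all rows have even length and $\mu$ is tiled by horizontal dominoes. For $\ep=-1$ all columns have even length and the dominoes are vertical. The number $\gamma$ is the content (column minus row) of the left or upper cell of a domino. The Pfaffian nature of such sums is known from the theory of discrete orthogonal and symplectic ensembles \cite{BSt}.

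Put $L=N+2a$ and $h_i=\mu_i+N-i$ for $1\le i\le N$, so that $1/\mathcal H(\mu)=\Delta(h)/\prod_ih_i!$. Define
\[
r(h)=u\,\frac{(h+1-L)(h+1-L-2d)}{(h+1+\ep)^2}.
\]
For $\ep=1$ the $h_i$ alternate in parity, the smallest being even. Let $W(h)=\prod_iw(h_i)$, where $w(0)=w(1)=1$ and $w(h+2)=r(h)w(h)$. For $\ep=-1$ the $h_i$ form pairs $\{h-1,h\}$. Let $W$ be the product of $w(h)$ over the pairs, where $w(1)=1$ and $w(h+1)=r(h)w(h)$.

Assume for now that $2a,2b\notin\mathbb Z$. Adding one domino at a time shows that the summand of Eq.~(\ref{jack}) is $\Delta(h)W(h)$ divided by its value at $\mu=\emptyset$. The weight $w$ depends only on $L$, $d$ and $u$. It is therefore unchanged by
\begin{equation}\label{shift}
(N,a,b)\longmapsto(N-2k,\,a+k,\,b+k).
\end{equation}

Let ${\rm Re}\,s>0$ and let $N$ be large. Set $\eta=1/L$, $u=e^{-4s\eta}$, $\lambda_h=(2h+1)\eta-1$ and
\[
P_j=\sum_{h=0}^{L-1}\lambda_h^j-\sum_{i=1}^N\lambda_{h_i}^j .
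\]
The first sum is defined for complex $L$ by the polynomial formulas for sums of powers. Then $P_0=2a$ and $P_1=(2aN-2|\mu|)\eta$. Write $\langle F\rangle$ for the sum (\ref{jack}) with $F$ inserted, and define
\begin{equation}\label{tauN}
\tau^{N}_{a,b}(s;\bt)=2^{m/2}(L/2)^{-2ab}e^{2asN\eta}\Big\langle\exp\sum_{j\ge1}t_jP_j\Big\rangle .
\end{equation}
The dependence on $s$ is through $e^{sP_1}$, so $\partial_1\tau^N_{a,b}=\partial_s\tau^N_{a,b}$.

Define a skew array $E$ as follows, for $0\le h<h'$. If $\ep=1$, let $E(h,h')=w(h)w(h')$ when $h$ is even and $h'$ is odd. If $\ep=-1$, let $E(h,h')=w(h')$ when $h'=h+1$. All other entries with $h<h'$ vanish. The Pfaffian of $E$ on a set of $N$ sites is $W(h)$ for the configurations described above, and zero otherwise. For $\ep=1$, note that two successive sites of the set with equal parity give equal rows, and that an odd smallest site gives a zero row. Put
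\[
\mathcal M_{ij}=\sum_{h<h'}E(h,h')\big(\lambda_h^i\lambda_{h'}^j-\lambda_h^j\lambda_{h'}^i\big)e^{V(\bt;\lambda_h)+V(\bt;\lambda_{h'})}.
\]
The discrete de Bruijn formula gives
\[
\mathcal T_{N/2}(\bt):=\Pf(\mathcal M_{ij})_{0\le i,j<N}=(2\eta)^{N(N-1)/2}\sum_h\Delta(h)W(h)\,e^{\sum_iV(\bt;\lambda_{h_i})}.
\]

We now use a theorem of Adler, Shiota and van Moerbeke \cite{ASvM,AvM}. If a skew matrix obeys $\partial_k\mathcal M_{ij}=\mathcal M_{i+k,j}+\mathcal M_{i,j+k}$, then its leading $2k\times2k$ Pfaffians $\mathcal T_k$ satisfy Eq.~(\ref{hier}) for $k\ge l\ge0$, with every $\varrho$ replaced by $1$. By inspection, these identities are preserved by $\mathcal T_k(\bt)\mapsto\mathcal T_{N/2-k}(-\bt)$. They are also preserved when all $\mathcal T_k$ are multiplied by the exponential of one linear form in $\bt$.

Up to such an exponential, $\mathcal T_{N/2-k}(-\bt)=\nu_k\,\tau^{N-2k}_{a+k,b+k}(s;\bt)$ with $\nu_k$ independent of $\bt$. Comparing the terms with $\mu=\emptyset$ gives
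\[
\frac{\nu_1\nu_{-1}}{\nu_0^2}=u^{-2}N^2(N^2-1)\,r(N-1)\,r(N-1-\ep)=\varrho_{a,b}\,\frac{N-\ep}{N+\ep}.
\]
The same formula holds after any shift (\ref{shift}). Consequently, for fixed $k\geq l$ and large $N$, the series $\tau^{N-2k}_{a+k,b+k}$ satisfy Eq.~(\ref{hier}) with
\begin{equation}\label{rhoN}
\varrho_j\quad\text{replaced by}\quad\varrho_j\,\frac{N-2j-\ep}{N-2j+\ep}.
\end{equation}
Continuity removes the assumption $2a,2b\notin\mathbb Z$.

{\it (ii)}---To take the limit of $\tau^N_{a,b}$ we use a discrete loop equation of the kind introduced by Nekrasov and developed in Ref.~\cite{BGG}. Let $F=\exp\sum_{j\ge1} t_jP_j$, let $g(\lambda)=\lambda^{q+1}$ with $q\ge-1$, and put
\[
A_i^\pm=\frac{\Delta(h\pm{\bm e}_i)}{\Delta(h)}=\prod_{j\ne i}\Big(1\pm\frac1{h_i-h_j}\Big),
\]
where ${\bm e}_i$ is the $i$th unit vector. Then
\begin{multline}\label{bal}
\Big\langle\sum_iu\,(h_i+1-L)(h_i+1-L-2d)\,g\big(\lambda_{h_i}+(1+\ep)\eta\big)A_i^+F(h+{\bm e}_i)\Big\rangle\\
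=\Big\langle\sum_ih_i^2\,g\big(\lambda_{h_i}-(1+\ep)\eta\big)A_i^-F(h-{\bm e}_i)\Big\rangle .
\end{multline}
Indeed, a nonzero term on the left adds the first cell of a domino to $\mu$. A nonzero term on the right removes the second cell of a domino. The terms match in pairs through the intermediate diagram, by the definition of $r$.

For a polynomial $\phi$, the sum $\sum_i\phi(h_i)A_i^\pm$ is $\pm$ the coefficient of $y^{-1}$ in $\phi(y)\prod_j[1\pm1/(y-h_j)]$. Substitute $\lambda=\lambda_y+\eta$ on the left of Eq.~(\ref{bal}) and $\lambda=\lambda_y-\eta$ on the right. Introduce
\[
J(\lambda)=\partial_\lambda V(\bt;\lambda)+\sum_{j\ge0}P_j\lambda^{-j-1},\qquad S(\lambda)=\int_{-\eta}^{\eta}J(\lambda+v)\,dv .
\]
The first sum in the definition of $P_j$ contributes $\log[(\lambda+1)/(\lambda-1)]$ to $S$. For positive integer $L$ this follows by telescoping, and each coefficient is rational in $L$. Equation~(\ref{bal}) becomes
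\begin{equation}\label{loop}
\Res\ (\lambda+1)\Big\langle F\Big[u\,(\lambda-1-4d\eta)\,g(\lambda+\ep\eta)\,e^{-S}+(\lambda-1)\,g(\lambda-\ep\eta)\,e^{S}\Big]\Big\rangle=0 .
\end{equation}

Expand the exponentials. The terms without $S$ are polynomials in $\lambda$ and have no residue. Also $S=2\eta J+O(\eta^3)$ and $u=1-4s\eta+O(\eta^2)$. After division by $8\eta^2$, Eq.~(\ref{loop}) therefore reads
\begin{equation}\label{loop0}
\Res\Big\langle F\Big[(\lambda^2-1)\Big(\frac12gJ^2+s\,gJ-\frac\ep2g'J\Big)+d\,(\lambda+1)\,gJ+O(\eta)\Big]\Big\rangle=0 .
\end{equation}
The coefficient of each monomial in $\bt$ is a finite linear relation among the moments $\langle P_{j_1}\cdots P_{j_r}\rangle$. The symbol $O(\eta)$ refers to the deterministic coefficients of that relation.

These relations are triangular. Assign degree $j$ to $P_j$, degree $-j$ to $t_j$, and degree $1$ to $\lambda$. Then $F$ has degree zero and $S$ has degree at most $-1$. In Eq.~(\ref{loop}) divided by $8\eta^2$, the only term of top degree $q+3$ is $\frac{1-u}{4\eta}\langle FP_{q+3}\rangle$, and $(1-u)/(4\eta)\to s\ne0$. So every moment containing some $P_j$ with $j\ge2$ is a combination of moments of lower degree, with convergent coefficients.

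With the normalization of Eq.~(\ref{tauN}), the remaining moments $\langle P_1^r\rangle$ are the $s$-derivatives of $\tau^N_{a,b}(s;{\bm0})$. By part (a), that function converges locally uniformly to $e^{-ds}\hat z_{a,b}(s)$. Induction on the degree shows that every Taylor coefficient of $\tau^N_{a,b}$ converges. Call the limiting series $\tau_{a,b}$.

The limit of Eq.~(\ref{loop0}) is Eq.~(\ref{Vir}). The same triangularity gives uniqueness. It also expresses each coefficient of $\tau_{a,b}$ through derivatives of $e^{-ds}\hat z_{a,b}$ and Laurent polynomials in $s$, so each coefficient continues to $\mathbb D$. Finally, a given coefficient of Eq.~(\ref{hier}) involves only finitely many Taylor coefficients of the $\tau_k$. We may thus let $N\to\infty$ in the identities (\ref{hier}), (\ref{rhoN}) and continue the result to $\mathbb D$. This proves part (b).

{\it (iii)}---To obtain part (c), we project the hierarchy onto $\bt={\bm0}$, following the strategy of Ref.~\cite{VK}. Put $\Psi=\log\tau_{a,b}$, and denote its derivatives in the times at $\bt={\bm0}$ by subscripts. Take $k=0$ and $l=-1$ in Eq.~(\ref{hier}). The terms linear in $t_3-t_3'$ and in $t_4-t_4'$ are the first two Pfaff--KP equations,
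\begin{align*}
Q_1&:=\Psi_{1111}+3\Psi_{22}-4\Psi_{13}+6\Psi_{11}^2=12\varrho_{a,b}\,\frac{\hat z_+\hat z_-}{\hat z^2},\\
Q_2&:=\Psi_{1112}-3\Psi_{14}+2\Psi_{23}+6\Psi_{11}\Psi_{12}=6\varrho_{a,b}\,\frac{\hat z_+\hat z_-}{\hat z^2}\,(Y_+-Y_-).
\end{align*}
Here $\Psi_1=Y-d$. Set $\Psi_0=2a$ and $B_j=\Psi_{j+2}-\Psi_j$. The constraints (\ref{Vir}) with $q=-1,0,1$ give
\begin{align*}
sB_0&=d^2-mY,\\
sB_1&=-(m-\tfrac\ep2)B_0-\tfrac12(Y'+Y^2+m^2)+d^2,\\
sB_2&=-(m-\ep)B_1-B_0'+(s-Y)B_0 .
\end{align*}
Differentiating the constraint $q=-1$ in $t_2$ and in $t_3$ gives
\[
s\Psi_{22}=-mB_0'-2B_1,\qquad s\Psi_{23}=-m(B_1'+Y')-3B_2 .
\]
The formula for $B_0$ implies $sB_0'+mY'=-B_0$ and $sB_0'''+mY'''=-3B_0''$. Hence
\begin{align*}
\frac{s^2}3\Big(Q_2+\frac msQ_1\Big)
&=-sB_0''-(s^2B_2)'-s^2B_0'-2m(sB_1)'-2msY'-m^2B_0'-2sY'B_0\\
&=-(m+\ep)(sB_1)'+(1-m^2)B_0'-d^2Y'\\
&=\tfrac12(m+\ep)\,(Y'+Y^2+\ep B_0)'-d^2Y' .
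\end{align*}
The second line eliminates $B_2$, and the third eliminates $B_1$. Inserting the right-hand sides of $Q_1$ and $Q_2$ yields Eq.~(\ref{main}).

{\it (iv)}---It remains to identify the integer values. Let $\ep=1$, $n\ge1$, $s>0$ and $u=e^{-4s/N}$.

For $a=b=n$, only diagrams with at most $2n$ columns contribute to Eq.~(\ref{jack}). The columns come in equal pairs. Let $l_i$ be the length of the $i$th pair plus $2(n-i)$. By the hook formula, and up to a factor independent of $\mu$ and $u$, the summand is
\[
u^{-n(n-1)}\prod_{i<j}(l_i-l_j)^2\big[(l_i-l_j)^2-1\big]\prod_{i=1}^n(l_i+1)(N+2n-1-l_i)\,u^{l_i},\qquad0\le l_i\le N+2n-2 .
\]
With $\lambda_i=1-2l_i/N$, the sum is a Riemann sum for a multiple of $e^{-2ns}$ times the integral (\ref{ferm}).

For $a=b=-n$, only diagrams with at most $2n$ rows contribute. Put $k_i=\mu_i+2n-i$. Up to a factor independent of $\mu$ and $u$, the summand is
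\[
u^{-n(2n-1)/2}\,\Delta(k)\prod_{i=1}^{2n}u^{k_i/2}\,\chi(k_i)\,\chi(k_i+N-2n),\qquad
\chi(k)=\frac{\Gamma\big((k+1)/2\big)}{\Gamma\big((k+2)/2\big)}\sim\sqrt{\frac2k}.
\]
With $\lambda_i=1+2k_i/N$ we obtain a Riemann sum for a multiple of $e^{2ns}$ times the integral (\ref{bos}). The parity conditions only change the mesh, and the bound $\chi(k)\le C(k+1)^{-1/2}$ gives dominated convergence.

Thus $\hat z_{\pm n,\pm n}$ is a constant multiple of $\hat z_{\pm n}$. Laplace's method at $\lambda=1$ and the Laguerre form of Selberg's integral give $\hat z_{\pm n}\sim2^{\pm n}e^{\pm2ns}(2s)^{-2n^2}$ as $s\to+\infty$. By part (a), the multiple is $1$. The case $n=0$ is trivial, and the proof of the theorem is complete.

\medskip
{\it Conclusions.}---The fermionic and bosonic integrals of Ref.~\cite{VK} are the integer values of a single entire function of the replica number, namely the microscopic limit of the actual moments. That function obeys the same hierarchy, the same constraints and the same recursion at every complex replica number. The structure persists for unequal replica numbers and for $\beta=4$, and the factorization (\ref{fact}) follows by Taylor expansion.

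Our proof covers two spectral points and circular ensembles of even size, and it treats the higher KP times as formal variables. We expect the Gaussian ensembles to give the same limit at noninteger replica numbers, but we have not proved this. It would also be of interest to find an analogue of the shift (\ref{shift}) for the chiral ensembles.

\end{document}
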